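# Group-Norm Network Hypothesis Spaces with Tight Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the margin capacity of ReLU networks of unlimited width whose layers are bounded in an $\ell_{p,q}$ group norm. The result covers every pair $(p,q)$ with $p<\infty$ and finite capacity, and every input dimension that is at least logarithmic in the norm. This answers a question of Neyshabur, Tomioka and Srebro (2015). For norm $\gamma$ and dimension $D$, overall $\ell_1$ regularization has capacity $\min\{\gamma^2,(\gamma D)^{2/3}\}$, whereas per-unit $\ell_1$ regularization has capacity $\gamma^2$. The proof records the few heavy paths through the network and bounds the complexity of the rest. For finite $q$ the bounds do not depend on depth. Minimax regression rates follow, including $n^{-3/4}$ for Lasso-constrained networks.

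**Keywords:** Neural Networks, Group Norms, Generalization Bound, Fat-Shattering Dimension

## 1 Introduction

Neural networks often have many more parameters than training examples. Their generalization has therefore long been studied through the size of their weights [3]. Fix $1\le p<\infty$ and $1\le q\le\infty$, and write $a^*$ for the dual exponent of $a$. Inputs lie in $\mathcal X\triangleq\{x\in\mathbb R^D:\|x\|_{p^*}\le1\}$. A network of depth $L\ge2$ computes

$$f_W(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(t)=\max\{t,0\},$$

where $W_L$ is a row vector. The group norm $\|W_l\|_{p,q}$ is the $\ell_q$ norm of the $\ell_p$ norms of the rows. We study the Hypothesis Space (HS)

$$\mathcal N^L(\gamma)\triangleq\Big\{f_W:\ \prod_{l=1}^L\|W_l\|_{p,q}\le\gamma,\ \text{all widths allowed}\Big\}.$$

It covers per-unit $\ell_1$ regularization $(p,q)=(1,\infty)$, weight decay $(2,2)$, the Group Lasso $(2,1)$ and overall $\ell_1$ regularization $(1,1)$.

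We measure capacity by the fat-shattering dimension at unit margin, $\mathrm{fat}(\mathcal F)$. This is the largest $n$ for which there are points $x_i\in\mathcal X$ and levels $t_i$ such that, for each $y\in\{\pm1\}^n$, some $f\in\mathcal F$ has $y_i(f(x_i)-t_i)\ge1$ for all $i$.

Neyshabur, Tomioka and Srebro [16] introduced these spaces. Put

$$\kappa\triangleq\frac1p+\frac1q-1,\qquad \bar p\triangleq\max\{p,2\}.$$

They showed that width-independent capacity control is possible exactly when $\kappa\ge0$, which we assume throughout. For fixed depth, and up to logarithms, they bounded the capacity from above by $\gamma^{\bar p}$. In logarithmic dimension they bounded it from below by $\gamma^{1/(1+\kappa)}$.

These bounds leave two gaps. First, the exponents do not meet. Second, the upper bound does not involve $q$, so it cannot tell overall from per-unit $\ell_1$ regularization. The authors listed the exact polynomial dependence on $\gamma$ as an open issue, and they expected overall $\ell_1$ to have the lower capacity. The Empirical Rademacher Complexity (ERC) of $\mathcal N^L(\gamma)$ cannot show this, because it is linear in $\gamma$ for every $q$.

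A group-norm layer has the same form as the multi-task HS of Li, Georgiopoulos and Anagnostopoulos [12]. They give task $t$ its own radius $\lambda_t$, learned subject to $\|\lambda\|_q\le1$, and show that this is equivalent to a group-norm constraint. Equal radii correspond to $q=\infty$. For fixed radii the ERC is a weighted sum of per-task terms, and optimizing over the radii gives a complexity that increases with $q$.

The tasks correspond to the units of each layer. Optimizing over the radii directly gains nothing here, since the worst case spends the whole budget on one unit. However, the budget allows only a few paths through the network to be heavy. We record these paths explicitly, and compute the ERC for the rest. The resulting capacity is

$$Q(\gamma,D)\triangleq\gamma^{\alpha}\,\min\{D,\gamma^{\bar p}\}^{\,1-\alpha/\bar p},\qquad \alpha\triangleq\Big(\frac1p+\frac1q-\frac12\Big)^{-1}\in\Big[\frac23,2\Big].$$

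Section 2 shows that $\mathrm{fat}(\mathcal N^L(\gamma))$ equals $Q(\gamma,D)$ up to logarithms for each fixed $L$, whenever $D\ge4\log_2\gamma+2$. Section 3 removes the dependence on $L$ for finite $q$. Section 4 derives regression rates and discusses earlier work. Proofs are collected in the Appendix.

## 2 Fixed Depth

Throughout, $\gamma\ge2$, and $c,C$ denote positive constants that depend only on $p$ and $q$. The upper bounds of this section hold for a larger HS, $\bar{\mathcal N}^L(\gamma)$, in which every unit may have an unpenalized bias, subject only to $|f(0)|\le\gamma$. A network that violates this condition has constant sign on $\mathcal X$.

### 2.1 Theoretical Results

Fix $x_1,\dots,x_n\in\mathcal X$ and $1$-Lipschitz functions $\psi_i:\mathbb R\to[-1,1]$. With independent uniform signs $\epsilon_i$, define

$$\hat R(\mathcal F)\triangleq E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(x_i),\qquad \hat R_\psi(\mathcal F)\triangleq E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_i\psi_i(f(x_i)).$$

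The second quantity is the one that controls classification error, by the following standard result [14, Theorem 3.3].

**Lemma 1.** *Let $(x_i,y_i)$ be i.i.d. in $\mathcal X\times\{\pm1\}$, and let $\psi_i(t)=\min\{1,\sigma(1-y_it)\}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$P\{yf(x)\le0\}\le\frac{\#\{i:y_if(x_i)<1\}}n+2\hat R_\psi(\mathcal F)+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

A *path* $\pi=(v_1,\dots,v_L)$ selects one unit from each layer, with $v_L$ the output. Its weight is

$$c_\pi\triangleq\|W_1[v_1,:]\|_p\prod_{l=2}^L|W_l[v_l,v_{l-1}]|.$$

The budgets of the separate layers combine into a single budget on paths.

**Lemma 2.** *Let $r=1/(1+\kappa)$. If $\prod_l\|W_l\|_{p,q}\le\gamma$, then $\sum_\pi c_\pi^r\le\gamma^r$. Hence $\sum_\pi c_\pi\le\gamma$, and the paths other than the $K$ heaviest have total weight at most $\gamma K^{-\kappa}$.*

This allows us to trade recorded paths against remaining weight.

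**Theorem 1.** *For every integer $K\ge1$,*

$$\hat R_\psi(\bar{\mathcal N}^L(\gamma))\le C\Big(\gamma K^{-\kappa}D^{\frac12-\frac1{\bar p}}+\sqrt{KD}\Big)\sqrt{\frac{L\ln(2\gamma nDLK)}n}.$$

To state the optimized bound, let $\omega=p$ if $p>2$ and $\gamma^p\le D$. Let $\omega=2$ in all other cases.

**Corollary 1.** *For all $D$ and $L$,*

$$\hat R_\psi(\bar{\mathcal N}^L(\gamma))\le C\sqrt{L\ln(2\gamma nDL)}\,\Big(\frac{Q(\gamma,D)}n\Big)^{1/\omega},$$

$$\mathrm{fat}(\bar{\mathcal N}^L(\gamma))\le C\,Q(\gamma,D)\,\big(L\ln(2\gamma DL)\big)^{\bar p/2}.$$

The next theorem gives the matching lower bound.

**Theorem 2.** *Let $D\ge4\log_2\gamma+2$. There are*

$$m\ge c\,Q(\gamma,D)/(\ln\gamma)^{4\bar p}$$

*points of $\mathcal X$ on which $\mathcal N^2(\gamma/2)$ attains every vector of values in $\{\pm1\}^m$. Moreover, $\mathrm{fat}(\mathcal N^L(\gamma))\ge m$ for every $L\ge2$.*

### 2.2 Analysis

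The table shows the four standard cases, with logarithmic factors omitted.

| Regularizer | $(p,q)$ | Lower bound [16] | Upper bound [16] | Capacity |
|---|---|---|---|---|
| Per-unit $\ell_1$ | $(1,\infty)$ | $\gamma$ | $\gamma^2$ | $\gamma^2$ |
| Weight decay | $(2,2)$ | $\gamma$ | $\gamma^2$ | $\gamma^2$ |
| Group Lasso | $(2,1)$ | $\gamma^{2/3}$ | $\gamma^2$ | $\min\{\gamma^2,\gamma\sqrt D\}$ |
| Overall $\ell_1$ | $(1,1)$ | $\gamma^{1/2}$ | $\gamma^2$ | $\min\{\gamma^2,(\gamma D)^{2/3}\}$ |

- The exponent $\alpha$ increases strictly with $q$ and reaches $2$ at $q=p^*$. The monotonicity found for tasks in [12] thus appears, for networks, in the exponent of the norm.

- When $\gamma^{\bar p}\le D$, the capacity is that of a linear predictor, for every $q$. When $\gamma^{\bar p}>D$, the upper bound of [16] is too large by the factor $(\gamma^{\bar p}/D)^{1-\alpha/\bar p}$. The expected advantage of overall $\ell_1$ regularization is therefore real, and it begins at $\gamma\approx\sqrt D$.

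- In logarithmic dimension, shattering $m$ points takes norm $m^{1/p+1/q-1/2}$, up to logarithms. This is smaller than the norm used in [16] by a factor $\sqrt m$.

## 3 Learning the Depth

We now let the learner choose the depth as well, and consider $\mathcal N(\gamma)\triangleq\bigcup_{L\ge2}\mathcal N^L(\gamma)$. As in [16], these networks have no biases, although an input coordinate may be constant.

### 3.1 Theoretical Results

When $q$ is finite, a layer that nearly preserves the length of one input vector must spend almost all of its budget on that direction. This limits the useful depth.

**Lemma 3.** *Let $q<\infty$ and $0<\eta\le\gamma$. For every $f\in\mathcal N(\gamma)$ there are $L\le C\ln(2\gamma/\eta)$ and $g\in\mathcal N^L(\gamma)$ with $\sup_{\mathcal X}|f-g|\le\eta$.*

Combining this with Section 2 gives our main result.

**Theorem 3.** *Let $q<\infty$. Then*

$$\hat R_\psi(\mathcal N(\gamma))\le C\ln(2\gamma nD)\Big(\frac{Q(\gamma,D)}n\Big)^{1/\omega}$$

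*and*

$$\frac{c\,Q(\gamma,D)}{(\ln\gamma)^{4\bar p}}\le\mathrm{fat}(\mathcal N(\gamma))\le C\,Q(\gamma,D)\,\big(\ln(2\gamma D)\big)^{\bar p}.$$

*The lower bound assumes $D\ge4\log_2\gamma+2$. The upper bounds hold for all $D$.*

### 3.2 Analysis

- Neither width nor depth appears in Theorem 3. Up to logarithms, two layers already have the capacity of all depths together.

- For $p\le2$, Lemma 1 gives a margin bound of order $\sqrt{Q/n}$, up to a logarithm. For overall $\ell_1$ regularization this is at most $(\gamma D)^{1/3}/\sqrt n$, in place of $\gamma/\sqrt n$.

- No learning algorithm improves this order. On the points of Theorem 2, every labeling is realized with unit margin. The classical lower bound [1, Chapter 5] then forces a worst-case excess error of order $\min\{1,\sqrt{m/n}\}$.

## 4 Discussion

### 4.1 Relation to Lasso and Group-Lasso regression

Suppose that we observe $y_i=f(x_i)+\xi_i$ with independent standard Gaussian noise. The minimax risk under the least favorable design is

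$$\mathfrak M_n\triangleq\sup_{x_1,\dots,x_n\in\mathcal X}\ \inf_{\hat f}\ \sup_{f\in\mathcal N(\gamma)}E\,\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f(x_i)\big)^2.$$

**Theorem 4.** *Let $p\le2$, $q<\infty$ and $D\ge4\log_2(\gamma n)+2$. Up to factors polynomial in $\ln(2\gamma nD)$, the risk $\mathfrak M_n$ equals*

$$\Delta^2\triangleq\min\Big\{1,\ \frac\gamma{\sqrt n},\ \Big(\frac{\gamma^\alpha D^{1-\alpha/2}}n\Big)^{\frac2{2+\alpha}}\Big\}.$$

*The upper bound holds for all $D$.*

The last term is $\sqrt{\gamma D}\,n^{-3/4}$ for overall $\ell_1$ regularization and $(\gamma\sqrt D/n)^{2/3}$ for the Group Lasso. For $\ell_1$-bounded networks, an upper bound of order $n^{-1/2}$ is given in [23], and a high-dimensional lower bound of that order in [7]. In our setting, the term $\gamma/\sqrt n$ is the smaller of the last two only while $D\ge\gamma\sqrt n$.

### 4.2 Other related works

Later work on norm-based bounds has mainly improved the dependence on depth or changed the norm. Golowich, Rakhlin and Shamir [8] reduced the exponential depth factor to $\sqrt L$, and Lemma 5 below uses their argument. They also removed the depth by approximating one layer with a rank-one matrix, at the price of a slower rate in $n$. Lemma 3 is motivated by that idea. Sellke [19] refined the depth factor further. Spectral-norm bounds appear in [4], and path-norm bounds in [2, 9]. Recent function-space treatments include [15, 17]. To our knowledge, no earlier width-independent upper bound has exponent below $2$ in the regime $D\gtrsim\log\gamma$.

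Bubeck, Eldan, Lee and Mikulincer [5] approximately memorize well-dispersed Euclidean data with two-layer networks that have nearly optimal size and total weight. This is the closest precedent for Theorem 2. Our construction chooses the points, which lets it interpolate exactly, for every $p$ and down to logarithmic dimension. Our main contribution is the case $\kappa>0$. For $\kappa=0$ and $p\le2$, the upper exponent was already the correct one.

Several tools are borrowed. Srebro and Ben-David [20] suggested clipping as a way to obtain additive Rademacher bounds for learned kernels. Bounds for a network in terms of a compressed version of it appear in [21]. The tail estimate in Lemma 2 is Stechkin's (see [22]), and it also underlies the linear regression rates over $\ell_r$ balls in [18]. Unfolding a network into a tree is used in [16, 6]. The moment argument with a logarithmic exponent follows [10, 12].

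## 5 Conclusions

We found that the capacity of group-norm networks is $Q(\gamma,D)$ up to logarithms. Once $\gamma^{\bar p}$ exceeds $D$, the exponent of the norm is $(1/p+1/q-1/2)^{-1}$. This separates overall from per-unit $\ell_1$ regularization and yields nearly optimal rates for classification and regression.

We have not determined the logarithmic factors. For $D<4\log_2\gamma+2$ we prove only the upper bounds. The results are statistical and do not provide an efficient training algorithm.

## References

[1] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

[3] P. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44, 1998.

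[4] P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *NIPS*, 2017.

[5] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. In *NeurIPS*, 2020.

[6] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

[7] P. Golestaneh, M. Taheri and J. Lederer. How many samples are needed to train a deep neural network? In *ICLR*, 2025.

[8] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

[9] A. Gonon, N. Brisebarre, E. Riccietti and R. Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. In *ICLR*, 2024.

[10] M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

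[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] C. Li, M. Georgiopoulos and G. C. Anagnostopoulos. Multi-task classification hypothesis space with improved generalization bounds. arXiv:1312.2606, 2013.

[13] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

[14] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[15] J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[16] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[17] G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

[18] G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 2011.

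[19] M. Sellke. On size-independent sample complexity of ReLU networks. *Information Processing Letters*, 2024.

[20] N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.

[21] T. Suzuki, H. Abe and T. Nishimura. Compression based bound for non-compressed network. In *ICLR*, 2020.

[22] V. Temlyakov. *Greedy Approximation*. Cambridge University Press, 2011.

[23] M. Taheri, F. Xie and J. Lederer. Statistical guarantees for regularized neural networks. *Neural Networks*, 142, 2021.

## 6 Appendix

### 6.1 Preliminaries

We use three standard facts [11, 14].

**Lemma 4.**

*(a) For $t\ge2$, $E|\sum_i\epsilon_ia_i|^t\le(t\sum_ia_i^2)^{t/2}$.*

*(b) Let $V\subset\mathbb R^n$ be bounded and let the $\psi_i$ be $1$-Lipschitz. Put $Z=\sup_{v\in V}\sum_i\epsilon_iv_i$ and $Z'=\sup_{v\in V}\sum_i\epsilon_i\psi_i(v_i)$. Then $EZ'\le EZ$. If every $\psi_i(0)=0$, then also $Ee^{tZ'}\le Ee^{tZ}$ for $t>0$.*

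*(c) If $Z(\epsilon)$ changes by at most $2$ when one sign is flipped, then $Ee^{t(Z-EZ)}\le e^{t^2n/2}$. Consequently,*

$$\hat R_\psi\Big(\bigcup_{j=1}^M\mathcal F_j\Big)\le\max_j\hat R_\psi(\mathcal F_j)+\sqrt{\frac{2\ln M}n}.$$

Let $\varphi_\beta(t)\triangleq\sigma(t+\beta)-\sigma(\beta)$. This function vanishes at $t=0$ and is $1$-Lipschitz in each of $t$ and $\beta$. For $|t|\le1$, clipping $\beta$ to $[-1,1]$ does not change its value. Define

$$\mathcal U_1\triangleq\{\langle w,\cdot\rangle:\|w\|_p\le1\},\qquad \mathcal U_{l+1}\triangleq\Big\{\sum_ua_u\varphi_{\beta_u}(g_u):\ \sum_u|a_u|\le1,\ |\beta_u|\le1,\ g_u\in\mathcal U_l\Big\},$$

where the sums are finite. All of these functions are bounded by $1$ on $\mathcal X$.

**Lemma 5.** *For $l\le L$,*

$$\hat R(\mathcal U_l)\le B\triangleq C\min\{D,n\}^{\frac12-\frac1{\bar p}}\sqrt{\frac{L\ln(2nDL)}n}.$$

*Proof.* Let $Z_1=\|\sum_i\epsilon_ix_i\|_{p^*}$.

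If $p\le2$, put $t=\min\{p^*,2\ln(eD)\}\ge2$, so that $\|x_i\|_t\le\sqrt e$. Jensen's inequality, Lemma 4(a) and the triangle inequality in $\ell_{t/2}$ give

$$EZ_1\le E\Big\|\sum_i\epsilon_ix_i\Big\|_t\le\Big(t\sum_i\|x_i\|_t^2\Big)^{1/2}\le\sqrt{2en\ln(eD)}.$$

If $p>2$, then $EZ_1^{p^*}\le\sum_j(\sum_ix_{ij}^2)^{p^*/2}\le n$. Also $EZ_1\le D^{1/2-1/p}E\|\sum_i\epsilon_ix_i\|_2\le D^{1/2-1/p}\sqrt n$. Together these give $EZ_1\le\min\{D,n\}^{1/2-1/p}\sqrt n$.

Now round every $\beta$ to a multiple of $1/(nL)$. This leaves at most $3nL$ values, and moves each function of $\mathcal U_l$ by at most $1/n$. Let $Z_l$ be the supremum of $\sum_i\epsilon_ig(x_i)$ over the rounded class at level $l$. Then

$$Z_{l+1}=\max_{\pm,\,\beta}\ \sup_g\ \pm\sum_i\epsilon_i\varphi_\beta(g(x_i)),$$

with $g$ in that class. Lemma 4(b) gives $Ee^{tZ_{l+1}}\le6nL\,Ee^{tZ_l}$ for every $t>0$. By Jensen's inequality and Lemma 4(c),

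$$EZ_l\le EZ_1+\frac{L\ln(6nL)}t+\frac{tn}2.$$

Optimize over $t$, divide by $n$, and add the rounding error. ∎

### 6.2 Proof to Lemma 2

For a unit $v$, let $A_v$ be the $\ell_r$ quasi-norm of the weights of the partial paths that end at $v$. Let $A^{(l)}$ collect these numbers over layer $l$. Then $\|A^{(1)}\|_q=\|W_1\|_{p,q}$.

Since $1/r=1/p+1/q$, Hölder's inequality gives, for $v$ in layer $l\ge2$,

$$A_v=\Big(\sum_u|W_l[v,u]|^rA_u^r\Big)^{1/r}\le\|W_l[v,:]\|_p\,\|A^{(l-1)}\|_q.$$

Hence $\|A^{(l)}\|_q\le\|W_l\|_{p,q}\|A^{(l-1)}\|_q$. At the output this yields $\sum_\pi c_\pi^r\le\gamma^r$. As $r\le1$, we also have $\sum_\pi c_\pi\le\gamma$.

Every path after the $K$ heaviest has $c_\pi\le\gamma K^{-1/r}$. Their total weight is therefore at most $\gamma^r(\gamma K^{-1/r})^{1-r}=\gamma K^{-\kappa}$. ∎

### 6.3 Proof to Theorem 1

*Step 1: normalization.* Fix $f\in\bar{\mathcal N}^L(\gamma)$. For a unit $v$, write its pre-activation as $b_v+G_v(x)$ with $G_v(0)=0$. For $v$ in layer $l\ge2$,

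$$G_v=\sum_uW_l[v,u]\,\varphi_{b_u}(G_u).$$

Let $M_v$ be the total weight of the partial paths that end at $v$. If $M_v=0$ for a hidden unit, then $G_v\equiv0$ and we discard it. Put $g_v=G_v/M_v$ for the other hidden units, and $g_v=G_v/\gamma$ for the output.

In the first layer, $g_v=\langle w_v,\cdot\rangle$ with $\|w_v\|_p=1$. In later layers, the identity $\varphi_b(Mt)=M\varphi_{b/M}(t)$ gives

$$g_v=\sum_ua_{vu}\,\varphi_{\beta_u}(g_u),\qquad a_{vu}=W_l[v,u]\,M_u/M_v,$$

with $\gamma$ in place of $M_v$ at the output. The sum $\sum_u|a_{vu}|$ equals $1$ at hidden units. At the output it is at most $1$, by Lemma 2.

By induction $|g_u|\le1$ on $\mathcal X$, so we may take $|\beta_u|\le1$. Thus $g_v\in\mathcal U_l$ for $v$ in layer $l$. The product of the $|a_{vu}|$ along a path $\pi$ telescopes to $c_\pi/\gamma$.

*Step 2: the skeleton.* Select the $K$ heaviest paths, or all paths if there are fewer. Their suffixes $(v_l,\dots,v_L)$ form a tree rooted at the output. It has at most $K$ leaves and at most $KL$ nodes. A node $\nu=(v_l,\dots,v_L)$ has level $l$ and carries the function $g_\nu=g_{v_l}$.

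For a node of level $l\ge2$, collecting the inputs that leave the tree gives

$$g_\nu=\sum_{\mu\text{ child of }\nu}a_\mu\,\varphi_{\beta_\mu}(g_\mu)+\lambda_\nu h_\nu,\qquad h_\nu\in\mathcal U_l.\tag{1}$$

Here the radius $\lambda_\nu$ is the sum of $|a_{v_lu}|$ over those $u$ for which $(u,\nu)$ is not in the tree.

Let $P_\nu$ be the product of the $|a_\mu|$ from the root down to $\nu$, with $P_{\rm root}=1$. Each unselected path has a unique longest suffix in the tree. The unselected paths for which this suffix is $\nu$ have total weight $\gamma P_\nu\lambda_\nu$. Lemma 2 therefore gives

$$\sum_\nu P_\nu\lambda_\nu\le K^{-\kappa}.\tag{2}$$

The *skeleton* of $f$ consists of the tree, the numbers $a_\mu,\beta_\mu,\lambda_\nu$, the vectors $w$ at the leaves, and the offset $o=f(0)/\gamma$. It contains at most $K(D+3L)$ real numbers, all in $[-1,1]$. A constant $f$ is represented by a single path with zero weights and radii.

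*Step 3: the ERC for fixed radii.* Given a skeleton $\Sigma$, let $\mathcal F_\Sigma$ consist of the functions $\gamma(o+g_{\rm root})$ defined by (1), as each $h_\nu$ ranges over its class $\mathcal U_l$. Let $R_\nu$ be the ERC of the functions that arise at node $\nu$.

A leaf carries a single function, so $R_\nu=0$ there. At other nodes, subadditivity of the supremum, Lemma 4(b) and Lemma 5 give $R_\nu\le\sum_\mu|a_\mu|R_\mu+\lambda_\nu B$. Unrolling this recursion,

$$\hat R_\psi(\mathcal F_\Sigma)\le\hat R(\mathcal F_\Sigma)\le\gamma B\sum_\nu P_\nu\lambda_\nu.\tag{3}$$

*Step 4: rounding.* Let $1/\tau=\lceil\gamma nK(D+2L)\rceil$. Round the radii upward, and all other numbers toward zero, to multiples of $\tau$. Tildes denote the rounded quantities. Since $\tilde P_\nu\le P_\nu\le1$, inequality (2) gives

$$\gamma\sum_\nu\tilde P_\nu\tilde\lambda_\nu\le\gamma K^{-\kappa}+\gamma KL\tau\le\gamma K^{-\kappa}+\frac1n.\tag{4}$$

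Each $\mathcal U_l$ is closed under multiplication by numbers in $[0,1]$. We may therefore keep every term $\lambda_\nu h_\nu$ unchanged, and obtain a function $\tilde f\in\mathcal F_{\tilde\Sigma}$. By induction, its node functions satisfy $|\tilde g_\nu|\le1$.

Let $e_\nu=\sup_{\mathcal X}|g_\nu-\tilde g_\nu|$. At a leaf, $e_\nu\le D\tau$. At any other node,

$$e_\nu\le\sum_\mu|a_\mu|(e_\mu+\tau)+K\tau\le\max_\mu e_\mu+2K\tau.$$

Including the offset, we get $\sup_{\mathcal X}|f-\tilde f|\le\gamma(D+2KL)\tau\le1/n$.

*Step 5: counting.* There are at most $4^{KL}$ ordered rooted trees with at most $KL$ nodes. Each rounded number takes at most $3/\tau$ values. The number $M$ of rounded skeletons thus satisfies

$$\ln M\le CKDL\ln(2\gamma nDLK).$$

Apply Lemma 4(c) to the rounded skeletons that satisfy (4). By (3),

$$\hat R_\psi(\bar{\mathcal N}^L(\gamma))\le\frac1n+\Big(\gamma K^{-\kappa}+\frac1n\Big)B+\sqrt{\frac{2\ln M}n}.$$

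Substituting $B$ and using $\min\{D,n\}\le D$ proves the theorem. ∎

### 6.4 Proof to Corollary 1

Suppose first that $\gamma^{\bar p}\le D$, so that $Q=\gamma^{\bar p}$. Step 1 above shows that $\bar{\mathcal N}^L(\gamma)\subset[-\gamma,\gamma]+\gamma\,\mathcal U_L$. Hence

$$\hat R_\psi(\bar{\mathcal N}^L(\gamma))\le\frac\gamma{\sqrt n}+\gamma B\le C\sqrt{L\ln(2nDL)}\;\gamma\,n^{-1/\bar p},$$

which is the claim in this case.

Otherwise put $u=\gamma/D^{1/\bar p}>1$, so that $Q=Du^\alpha$. Take $K=\lceil u^\alpha\rceil$. Then $K\le2\gamma^2$ and $KD\le2Q$. Since $1-\kappa\alpha=\alpha/2$,

$$\gamma K^{-\kappa}D^{\frac12-\frac1{\bar p}}\le\sqrt D\,u^{1-\kappa\alpha}=\sqrt Q.$$

Theorem 1 now gives the ERC bound.

Finally, suppose that $n$ points are shattered with levels $t_i$. Let $\psi_i(t)$ be $t-t_i$ clipped to $[-1,1]$. Then $\hat R_\psi=1$, so $n\le CQ\,(L\ln(2\gamma nDL))^{\bar p/2}$. Because $Q\le\gamma^{\bar p}$, this forces $\ln n\le C\ln(2\gamma DL)$, and the second bound follows. ∎

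### 6.5 Proof to Theorem 2

Let $k\ge1$, and let $d$ be a power of two with $d+k+1\le D$. Put $H=2^k$. We first show that two-layer networks of norm at most

$$540\sqrt p\;k^4H^{1/\alpha}d^{1/\bar p}\tag{5}$$

attain all sign vectors on some set of $Hd/2$ points.

*The points.* If $p>2$, let $z_1,\dots,z_d$ be the standard basis of $\mathbb R^d$. If $p\le2$, let $z_j=d^{-1/p^*}h_j$, where the $h_j$ are the rows of a Hadamard matrix. In both cases $\|z_j\|_{p^*}=1$.

For each $t\in\mathbb R^d$ there is $w$ with $\langle w,z_j\rangle=t_j$ for all $j$ and $\|w\|_p\le\|t\|_{\bar p}$. If $p>2$, take $w=t$. If $p\le2$, take $w=d^{-1/p}\sum_jt_jh_j$, for which $\|w\|_p\le d^{1/p-1/2}\|w\|_2=\|t\|_2$.

We use the $Hd$ points

$$x(b,j)=\tfrac13\,(1,\ b/k,\ z_j,\ 0,\dots,0)\in\mathcal X,\qquad b\in\{0,1\}^k,\quad 1\le j\le d.$$

*The network.* For $S\subset\{1,\dots,k\}$, write $b(S)=\sum_{i\in S}b_i$. Expand the labels in the Walsh basis:

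$$y(b,j)=\sum_St_S(j)\,(-1)^{b(S)}.$$

Give $S$ the radius $\lambda_S=\|t_S\|_{\bar p}$, and let $w_S$ represent $t_S$ as above. The triangle wave

$$T(u)=\sigma(u+1)-\sigma(1)+2\sum_{i=1}^k(-1)^i\sigma(u-2i+1)$$

satisfies $T(2i+u)=(-1)^iu$ for $|u|\le1$ and $i=0,\dots,k$. Since $|t_S(j)|\le\lambda_S$,

$$y(b,j)=\sum_{S:\,\lambda_S>0}\lambda_S\,T\big(2b(S)+\langle w_S,z_j\rangle/\lambda_S\big).$$

The right side is a two-layer network in $x(b,j)$, with $k+2\le3k$ units for each $S$. The first input coordinate supplies the constants. Each unit has incoming $\ell_p$ norm at most $3(2k+2k^2+1)\le15k^2$, and outgoing weight of magnitude at most $2\lambda_S$. Its path weight $c_\pi$ is thus at most $30k^2\lambda_S$.

Rescale each unit to have incoming norm $c_\pi^{r/q}$ and outgoing weight of magnitude $c_\pi^{r/p}$. The function is unchanged, since $r/p+r/q=1$. The product of the two layer norms becomes

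$$\Big(\sum_\pi c_\pi^r\Big)^{1/r}\le30k^2(3k)^{1+\kappa}\Big(\sum_S\lambda_S^r\Big)^{1/r}\le270\,k^4H^\kappa\sum_S\lambda_S.\tag{6}$$

*The radii.* If $p\le2$, Parseval's identity gives $\sum_S\lambda_S^2=d$. Hence $\sum_S\lambda_S\le\sqrt{Hd}$ for every labeling.

If $p>2$, draw the labels uniformly. Each $t_S(j)$ is an average of $H$ independent signs, so Lemma 4(a) gives $E\lambda_S\le d^{1/p}\sqrt{p/H}$. By Markov's inequality, at least half of all labelings satisfy $\sum_S\lambda_S\le2\sqrt{pH}\,d^{1/p}$. By the Sauer–Shelah lemma these labelings shatter $Hd/2$ points, because $\sum_{i<Hd/2}\binom{Hd}i<2^{Hd-1}$.

In both cases, (6) and $\kappa+1/2=1/\alpha$ give (5).

*The parameters.* Put $\gamma'=\gamma/\big(4320\sqrt p\,(2\log_2\gamma)^4\big)$. If $\gamma'<1$, then $Q\le\gamma^{\bar p}\le C(\ln\gamma)^{4\bar p}$. The single point $(1,0,\dots,0)$ and the functions $\pm\sigma(x_1)$ then suffice.

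Otherwise, let $d$ be the largest power of two not exceeding $\min\{\gamma'^{\bar p},D/2\}$. Let $k\ge1$ be the largest integer with $2^{k-1}\le(\gamma'/d^{1/\bar p})^\alpha$. Then $2^k\le2\gamma'^2\le\gamma^2$, so $k\le2\log_2\gamma$ and $d+k+1\le D$. Also $H^{1/\alpha}d^{1/\bar p}\le4\gamma'$, so (5) is at most $\gamma/2$. The number of points is

$$2^{k-1}d\ge\tfrac12\gamma'^\alpha d^{\,1-\alpha/\bar p}\ge\tfrac18Q(\gamma',D)\ge\tfrac18(\gamma'/\gamma)^{\bar p}\,Q(\gamma,D).$$

For $L>2$, a chain of single units turns each of these networks $f$ into $2\sigma(f)\in\mathcal N^L(\gamma)$. Its values on the points are $0$ and $2$, so the points are shattered at level $1$. ∎

### 6.6 Proof to Lemma 3

Since $q\le p^*$ and $p,q<\infty$, we can fix $s\in(1,\infty)$ with $q\le s\le p^*$. Write $\|\cdot\|$ for $\|\cdot\|_s$.

If $\sup_{\mathcal X}|f|\le\eta$, take $g=0$. Otherwise fix $x'\in\mathcal X$ with $|f(x')|>\eta$. Rescale the layers so that every hidden layer has group norm $1$ and the output row has $\ell_p$ norm at most $\gamma$.

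Each hidden layer is positively homogeneous and $1$-Lipschitz from $\ell_{p^*}$ to $\ell_q$. As $\|\cdot\|_{p^*}\le\|\cdot\|\le\|\cdot\|_q$, it is also $1$-Lipschitz on $\ell_s$ and on $\ell_{p^*}$.

Let $z_l(x)\ge0$ be the output of hidden layer $l$, and let $z_l'=z_l(x')$. The lengths $\|z_l'\|$ are nonincreasing and lie in $(\eta/\gamma,1]$. Define

$$d_l(x)\triangleq\min_{t\ge0}\|z_l(x)-tz_l'\|.$$

This is also nonincreasing in $l$, and $d_1\le1$ on $\mathcal X$.

By uniform convexity of $\ell_{s^*}$, there is $\delta\in(0,1)$ such that any unit vectors $u,v$ with $\|u+v\|_{s^*}\ge2-\delta$ satisfy $\|u-v\|_{s^*}\le1/8$. Put $\zeta=\delta\,8^{-s}/s$. Call a hidden layer $l\ge2$ *good* if $\|z_l'\|\ge(1-\zeta)\|z_{l-1}'\|$. At most $\ln(\gamma/\eta)/\zeta$ of these layers are not good.

We claim that a good layer has $d_l\le d_{l-1}/2$. Let $u=z_{l-1}'/\|z_{l-1}'\|$, and let $J=u^{s-1}$ coordinatewise. Then $J\ge0$, $\|J\|_{s^*}=1$ and $\langle J,u\rangle=1$.

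Write row $v$ of $W_l$ as $\lambda_vw_v$, with $\lambda_v\ge0$ and $\|w_v\|_{s^*}=1$. Since $s^*\ge p$ and $s\ge q$, the radii satisfy $\sum_v\lambda_v^s\le1$. Put $\rho_v=|\langle w_v,u\rangle|\le1$. Goodness gives $\sum_v\lambda_v^s\rho_v^s\ge(1-\zeta)^s\ge1-s\zeta$, and hence

$$\sum_v\lambda_v^s(1-\rho_v)\le s\zeta.$$

The rows with $\rho_v<1-\delta$ therefore have $\sum\lambda_v^s\le8^{-s}$. For every other row, $w_v$ is within $1/8$ of $J$ or of $-J$. Treating these two groups separately, we obtain

$$\|W_le\|\le\tfrac14\|e\|\qquad\text{whenever }\langle J,e\rangle=0.$$

For $z=z_{l-1}(x)$, put $e=z-\langle J,z\rangle u$. The linear map $z\mapsto e$ has norm at most $2$ and vanishes on $u$, so $\|e\|\le2d_{l-1}(x)$. Both $J$ and $z$ are nonnegative, so $\langle J,z\rangle\ge0$. By homogeneity, the layer sends $\langle J,z\rangle u$ to a nonnegative multiple of $z_l'$. Thus $d_l(x)\le\|W_le\|\le d_{l-1}(x)/2$, as claimed.

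Let $k=1+\lceil\ln(\gamma/\eta)/\zeta\rceil+\lceil\log_2(2\gamma/\eta)\rceil$. If $f$ has depth at most $k+1$, take $g=f$. Otherwise $d_k\le\eta/(2\gamma)$ on $\mathcal X$.

Write $f=F(z_k)$, where $F$ is positively homogeneous and $\gamma$-Lipschitz for $\ell_{p^*}$. By duality there is a vector $a$ with

$$\langle a,z_k'\rangle=F(z_k'),\qquad \|a\|_p=|F(z_k')|/\|z_k'\|_{p^*}\le\gamma.$$

The maps $F$ and $\langle a,\cdot\rangle$ agree on the ray through $z_k'$, and both are $\gamma$-Lipschitz. Hence $g=\langle a,z_k\rangle\in\mathcal N^{k+1}(\gamma)$ satisfies $|f-g|\le2\gamma d_k\le\eta$. ∎

### 6.7 Proof to Theorem 3

Apply Lemma 3 with $\eta=1/n$, and let $L_0\le C\ln(2\gamma n)$ be the resulting depth bound. By Lemma 4(c),

$$\hat R_\psi(\mathcal N(\gamma))\le\frac1n+\max_{L\le L_0}\hat R_\psi(\mathcal N^L(\gamma))+\sqrt{\frac{2\ln L_0}n}.$$

Corollary 1, together with $Q\ge1$ and $\omega\ge2$, gives the ERC bound. The upper bound on $\mathrm{fat}$ follows as in Section 6.4. The lower bound is Theorem 2. ∎

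### 6.8 Proof to Theorem 4

For $p\le2$ we have $Q(\gamma,D)=\min\{\gamma^2,\gamma^\alpha D^{1-\alpha/2}\}$. The definition of $\Delta$ then gives $n^{-1/2}\le\Delta\le1$ and

$$Q(\gamma/\Delta,D)\ge n\Delta^2,\quad\text{with equality if }\Delta<1.\tag{7}$$

*Upper bound.* If $\Delta=1$, estimate each value of $f$ by the average of the observations at that point. This has risk at most $1$.

Otherwise we use [13, Theorem 1]. For a class bounded by $\gamma$, any probability measure and $0<\Delta<\gamma$, it gives an $L_2$ cover of radius $\Delta$ and size $M$ with $\ln M\le Cv\ln(2\gamma/\Delta)$. Here $v$ is the fat-shattering dimension at margin $c\Delta$.

By homogeneity, $v=\mathrm{fat}(\mathcal N(\gamma/(c\Delta)))$. Theorem 3 and (7) therefore bound $\ln M$ by $n\Delta^2$ times a polylogarithmic factor.

Take this cover for the empirical measure. Let $\hat f$ be the least-squares fit within it, and let $g$ be its element nearest to $f$. In Euclidean norms on the sample,

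$$\|\hat f-f\|^2\le\|g-f\|^2+2\langle\xi,\hat f-g\rangle\le\|g-f\|^2+2Z\|\hat f-g\|,$$

where $Z$ is the largest absolute value of at most $M$ standard Gaussian variables. It follows that $\|\hat f-f\|^2\le C(n\Delta^2+Z^2)$. Since $EZ^2\le C\ln(2M)$, dividing by $n$ gives the upper bound.

*Lower bound.* Apply Theorem 2 with norm $\gamma/\Delta\le\gamma n$, and keep at most $n$ of its points. By (7), the number $m$ of points kept is at least $n\Delta^2$ divided by a polylogarithmic factor.

Put $a=\min\{\Delta,\sqrt{m/n}\}$. By scaling, $\mathcal N(\gamma)$ attains every vector in $\{\pm a\}^m$ on these points. Repeat each point $\lfloor n/m\rfloor$ times, and place the remaining design points at the origin.

Draw the $m$ signs independently and uniformly. Since $\lfloor n/m\rfloor a^2\le1$, any estimator misidentifies each sign with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Each such error costs at least $a^2$ at every copy of the point. The copies make up at least half of the design, so $\mathfrak M_n\ge\Phi(-1)\,a^2/2$. ∎
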